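# Exact Penalty Functions: a Short Proof of the Lower Bound for the Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the penalty function obtained by measuring the constraint violation of a nonlinear program in an arbitrary norm. Janesch proved that exactness of this function at a local solution yields Lagrange multipliers whose dual norm, times an explicit constant, is a lower bound for the penalty parameter. We give a short self-contained proof with the same constant. It minimizes one quadratic function on a cube and tests the penalty function along one ray. It invokes no theorem of the alternative, separation theorem or subdifferential calculus, and the data need only be differentiable at the point considered.

**Mathematics Subject Classification:** 90C30, 90C46, 49M37

**Keywords:** Exact penalty function, Lagrange multipliers, least squares, elementary proof.

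## 1 Introduction

Exact penalization replaces the nonlinear program

$$\begin{aligned} &\text{minimize} && f(x)\\ &\text{subject to} && h(x)=0,\\ &&& g(x)\le 0,\end{aligned}\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^{m_1}$ and $g:\mathbb R^n\to\mathbb R^{m_2}$, by one problem without constraints. Following Han and Mangasarian [9], we fix a norm $\|\cdot\|$ on $\mathbb R^{m_1+m_2}$ and put

$$P(x,\rho)=f(x)+\rho\,\|h(x),g^+(x)\|,\qquad \rho>0.\tag{2}$$

Here $t^+=\max\{t,0\}$, applied componentwise to vectors, and $\|u,v\|$ abbreviates $\|(u,v)\|$. The function $P$ is called exact at a local minimizer $x^*$ of (1) when $x^*$ locally minimizes $P(x,\rho)$ for all $\rho$ from some value $\bar\rho$ on.

For data of class $C^1$, Janesch [11, Theorem 3.3] showed that exactness implies the Karush-Kuhn-Tucker (KKT) conditions, with multipliers that bound $\bar\rho$ from below. That proof quotes two propositions from the thesis [10]: a formula for the directional derivative of $P$, and a description by bounded multipliers of the stationary points of the $\ell_1$ penalty function. The second of these contains the main difficulty.

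The shortest earlier route to such multipliers that we know goes through convex analysis. It is treated by Fletcher [7, Chapter 14] and Burke [2], and Abbasov [1, Corollary 3.6] gives a concise recent version for the maximum penalty. One computes the directional derivative of the penalty function, identifies it as the support function of a compact convex set, and applies the separation theorem. Another route to multipliers, due to McShane [12] and followed by Haeser and Santos [8], solves a sequence of smooth penalized problems and extracts convergent subsequences.

We use a different classical idea: the residual of a constrained least squares problem either vanishes or is a descent direction. The closest earlier work is that of Dax, who developed this idea for linear $\ell_1$ problems [3], for theorems of the alternative [4] and for Farkas' lemma [5]. It is related to the use of the shortest subgradient in minimax problems, see Demyanov and Malozemov [6]. We claim neither this idea nor the bound as new.

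Our purpose is to show that this idea, applied directly to (2) with the multipliers confined to a cube, proves Janesch's theorem without any auxiliary proposition. Section 2 fixes the notation, and Example 2.1 shows why the bound needs a constant. Section 3 contains the result, Theorem 3.1, and its entire proof.

## 2 KKT points and dual norms

This section collects the definitions needed to state the theorem. We write $\mathcal F$ for the feasible set of (1), and $J(x)=\{j\mid g_j(x)=0\}$. A point $x^*\in\mathcal F$ is a KKT point of (1), with multipliers $(\lambda^*,\mu^*)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, when

$$\begin{gathered}\nabla f(x^*)+\sum_{i=1}^{m_1}\lambda_i^*\nabla h_i(x^*)+\sum_{j=1}^{m_2}\mu_j^*\nabla g_j(x^*)=0,\\ \mu^*\ge0,\qquad \mu_j^*=0\ \text{ for } j\notin J(x^*).\end{gathered}\tag{3}$$

The norm dual to $\|\cdot\|$ is $\|w\|'=\max_{z\ne0}w^Tz/\|z\|$. Throughout, $a$ and $b$ are any positive numbers with

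$$a\|z\|_1\le\|z\|\le b\|z\|_1\quad\text{for all } z\in\mathbb R^{m_1+m_2}.\tag{4}$$

The norm is not assumed to be monotonic. In this generality the factor $a/b$ in Theorem 3.1 cannot be replaced by $1$, as the following example shows. The example is not used in the proof.

**Example 2.1.** Minimize $-2x$ subject to $x=0$ and $x-1\le0$, and take $\|z\|=2|z_1-z_2|+|z_2|$. For $x<1$ we have $P(x,\rho)=-2x+2\rho|x|$, so $P$ is exact at $x^*=0$ with $\bar\rho=1$. The only multipliers are $(\lambda^*,\mu^*)=(2,0)$. Since $\|1,1\|=1$, they satisfy $\|\lambda^*,\mu^*\|'\ge2>\bar\rho$.

## 3 The lower bound for the penalty parameter

We now prove the main result. Its conclusions are those of [11, Theorem 3.3], and its hypotheses follow from the ones made there.

**Theorem 3.1.** *Let $x^*\in\mathcal F$, and let $f$, $h$ and $g$ be differentiable at $x^*$. Let $P$ be given by (2) for an arbitrary norm, and let $a,b>0$ satisfy (4). If $x^*$ is a local minimizer of $P(x,\bar\rho)$ for some $\bar\rho>0$, then there is a pair $(\lambda^*,\mu^*)\in\mathbb R^{m_1}\times\mathbb R^{m_2}_+$ such that:*

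*(i) $x^*$ is a KKT point of (1) with multipliers $(\lambda^*,\mu^*)$;*

*(ii) $\bar\rho\ge\dfrac ab\,\|\lambda^*,\mu^*\|'$.*

**Proof.** Put $r=b\bar\rho$, and let $c_1,\dots,c_m$ list all the functions $h_i$, all the $-h_i$, and the $g_j$ with $j\in J(x^*)$. The other $g_j$ stay negative near $x^*$, and $|h_i|=h_i^++(-h_i)^+$. Hence, for $x$ near $x^*$, (4) gives

$$f(x^*)\le P(x,\bar\rho)\le f(x)+r\sum_k c_k^+(x).\tag{5}$$

Choose $y$ in the compact cube $[0,r]^m$ so as to minimize $\|d\|_2^2$, where

$$d=-\nabla f(x^*)-\sum_k y_k\nabla c_k(x^*),$$

and put $s_k=\nabla c_k(x^*)^Td$. The partial derivative of $\|d\|_2^2$ with respect to $y_k$ is $-2s_k$. Minimality therefore forces $y_k=r$ if $s_k>0$, and $y_k=0$ if $s_k<0$. In every case,

$$r s_k^+=y_ks_k.\tag{6}$$

Take $x=x^*+td$ in (5), subtract $f(x^*)$, divide by $t$ and let $t\downarrow0$. Since $c_k(x^*)=0$, we have $c_k^+(x^*+td)/t\to s_k^+$. Using (6), we obtain

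$$0\le\nabla f(x^*)^Td+r\sum_k s_k^+=\Big(\nabla f(x^*)+\sum_k y_k\nabla c_k(x^*)\Big)^Td=-\|d\|_2^2.$$

Thus $d=0$.

Let $\lambda_i^*$ be the coefficient $y_k$ of $h_i$ minus that of $-h_i$. Let $\mu_j^*$ be the coefficient of $g_j$ for $j\in J(x^*)$, and zero otherwise. Then $d=0$ gives (3), which is (i). All these multipliers lie in $[-r,r]$, so for every $z$,

$$(\lambda^*,\mu^*)^Tz\le r\|z\|_1\le\frac{b\bar\rho}{a}\,\|z\|,$$

which is (ii). $\square$

As in [11], part (ii) concerns the multipliers that the proof constructs. It cannot hold for all multipliers in general, since they form an unbounded set when an equality constraint is repeated.

The saving over the convex analysis argument comes from (6). Written out in full, that argument needs the support function representation, the existence of a nearest point in a convex set, and the variational inequality that turns this point into a separating hyperplane. Here only the nearest point remains. On a cube, its minimality is checked one coordinate at a time, and the resulting identity (6) is exactly what evaluates the right side of (5) to first order along $d$.

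Finally, local minimality of $x^*$ entered only through the first inequality in (5). Without it, the same computation gives

$$P(x^*+td,\bar\rho)\le P(x^*,\bar\rho)-t\|d\|_2^2+o(t)\qquad(t\downarrow0)$$

at any feasible point $x^*$ where the data are differentiable. So (i) and (ii) also hold at such a point if all directional derivatives of $P(x,\bar\rho)$ there are nonnegative. This includes [11, Theorem 2.4], which was derived in that paper from Farkas' lemma.
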